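\documentclass[prl,onecolumn]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\pE}{\widetilde{\mathbb E}}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathcal T}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{Beyond the satisfiability transition: a staircase of certification thresholds for structured data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A linear classifier in dimension $n$ that must give a common label to each of $p$ random groups of points runs out of solutions when $p$ is of order $n$. We determine how many groups are needed before semidefinite programming can prove that this has happened. For uniformly oriented pairs at angle $\theta$, with $\pi/\theta$ not an integer, the answer is $n^{\lfloor\pi/\theta\rfloor}$ up to logarithmic factors. A spectral algorithm succeeds above this size. At any smaller exponent, sum-of-squares proofs of degree $n^c$ fail for some $c>0$, and so do certificates built on any data-independent semidefinite lift with dimension and coefficients at most $\exp(n^c)$. Margin classification of unstructured points has exponents $1,3,5,\ldots$ on intervals delimited by zeros of Hermite polynomials. For groups with any fixed nonsingular overlap matrix, and any non-integer exponent above one, we also compute the best certifiable bound on the generalization gap, which does not tend to zero. The lower bounds follow from a general theorem on Gaussian disorder, which derives the positivity of pseudo-calibration, up to a negligible error, from a small amount of noise and a second-moment estimate.
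\end{abstract}

\maketitle

\paragraph{Introduction---}
The classical measures of the complexity of a classifier are almost blind to the data. Cover's count of linearly realizable dichotomies, for instance, is the same for all points in general position \cite{cover}. This changes when the inputs come in groups that must share a label \cite{manifolds,counting}. Rotondo, Pastore and Gherardi found that the Vapnik-Chervonenkis (VC) entropy then eventually decreases with the sample size, and that a new satisfiability transition appears beyond the storage capacity \cite{source,companion}. Past it, no hyperplane respects all the groups. They proposed this phenomenon as a route to data-dependent generalization bounds.

To use the phenomenon on a given data set, without trusting a model of how the data were generated, one must be able to verify it on that data set. The transition itself does not settle this, and neither do the recent exact formulas for perceptron free energies \cite{openai}. We therefore ask how many groups are needed before the absence of solutions has a short proof.

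For sparse Boolean constraints the analogous question is understood within the sum-of-squares (SoS) hierarchy of semidefinite programs. The exponent is set by the number of moments that a distribution on satisfying assignments can match \cite{aow,kmow}. Moment matching also gives statistical-query lower bounds for Gaussian data \cite{dks}, but much less is known about semidefinite programs in this dense setting. For the constraints $(w\cdot\xi^\mu)^2=1$, SoS of degree $n^c$ is known to fail up to $p=n^{3/2-\epsilon}$ \cite{planes}, and the degree-two threshold, of order $n^2$, has been located exactly \cite{ellipsoid}. For constraints on the empirical moments of a projection, the expected exponent has been reached at degree $(\log n)^{1/2-o(1)}$ \cite{dkpp}.

The proofs in \cite{planes,dkpp} use pseudo-calibration \cite{clique}, a recipe that turns a planted model into a candidate moment matrix. Their main difficulty is to show that this matrix is positive semidefinite (PSD). It has been conjectured that positivity should follow whenever low-degree polynomials cannot detect the planting \cite{hkprss,rss}.

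Here we prove such an implication, up to a negligible error, for Gaussian data and slightly noisy planted models (Theorem~\ref{t:pos}). With it we obtain matching upper and lower exponents for structured classification. The lower bounds hold with one hard constraint per group, at degree $n^c$, and for semidefinite lifts that need not be polynomial. The exponent is a staircase function of the geometry of the groups. Pairs with overlap $0.99$, for example, become unsatisfiable at $p$ of order $n$, but certifiably so only at $p\approx n^{22}$.

\paragraph{The data-driven transition---}
We use the ensemble of \cite{source}, with points scaled to norm $\sqrt n$. Fix a positive definite $k\times k$ overlap matrix $\Gamma$ with unit diagonal, and a margin $\kappa\ge0$. We assume $k\ge2$ or $\kappa>0$. The multiplets $\Xi_\mu=(\xi_1^\mu,\ldots,\xi_k^\mu)$, $\mu=1,\ldots,p$, are independent $n\times k$ matrices, uniform subject to $\Xi_\mu^T\Xi_\mu=n\Gamma$. A unit vector $w$ \emph{respects} $\Xi_\mu$ if the numbers $w\cdot\xi_a^\mu$ are all larger than $\kappa$ or all smaller than $-\kappa$. An admissible dichotomy exists when some $w$ respects every multiplet.

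In terms of the whitened fields
\[
h_\mu(w)=\Gamma^{-1/2}\Xi_\mu^Tw\in\R^k ,
\]
the constraint reads $h_\mu(w)\in K$, for a fixed nonempty open set $K=-K$. The training error $e(w)$ is the fraction of multiplets with $h_\mu(w)\notin K$.

Throughout, $n,p\to\infty$ with $p$ at most polynomial in $n$, and ``w.h.p.'' means with probability tending to one. Constants may depend on $\Gamma$, $\kappa$ and other fixed parameters. For a function $P$ on $\R^k$, $\E P$ is its standard Gaussian mean.

By rotation invariance the population error is the same for all $w$, and it tends to $\varepsilon_\infty=\E\mathbf 1_{K^c}>0$. The VC inequality \cite{vapnik} bounds its distance from $e(w)$ by $C\sqrt{n/p}$, uniformly in $w$ and w.h.p. Hence there is w.h.p.\ no admissible dichotomy once $p\ge C'n$.

\paragraph{Certificates and their thresholds---}
A \emph{lift} is a measurable map $\Phi$ from the unit sphere to the symmetric $N\times N$ matrices, with $0\preceq\Phi\preceq1$, chosen before the data are drawn. A \emph{term of order $d$}, for an integer $d\ge1$, is a function
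\begin{equation}\label{e:term}
t_S(w)=\tr\big[\sigma_S(h_S(w))\,\Phi(w)\big],\qquad h_S=(h_\mu)_{\mu\in S}.
\end{equation}
Here $N\le n^d$, the set $S\subseteq\{1,\ldots,p\}$ has at most $d$ elements, and $\sigma_S$ is a measurable symmetric-matrix function with operator norm at most $n^d$. The function $\sigma_S$ may depend on the whole data set in any way. The term is \emph{valid} if $\sigma_S\succeq0$ on $K^S$, and \emph{positive} if $\sigma_S\succeq0$ everywhere.

A \emph{refutation} and a \emph{certificate of level $b$} are, respectively, identities on the sphere
\begin{equation}\label{e:cert}
-1=\sum_St_S(w)\quad\text{(valid terms)},\qquad
e(w)-b=\sum_St_S(w)\quad\text{(positive terms)}.
\end{equation}
The first proves that no admissible dichotomy exists. The second proves that the generalization gap of every classifier, namely population error minus training error, is at most $\varepsilon_\infty-b+o(1)$. Dual solutions of a relaxation that replaces $\Phi(w)$ by a PSD matrix variable have this form. We grant in addition every true inequality involving the fields of $d$ multiplets.

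We also consider the usual \emph{SoS refutations of degree $2d$}, with no bound on their coefficients. Let $g_i$ range over the quadratic forms $(w\cdot\xi_a^\mu)(w\cdot\xi_b^\mu)-\kappa^2|w|^2$. Such a refutation is an identity on the sphere
\begin{equation}\label{e:sos}
-1=\sum_Is_I(w)\prod_{i\in I}g_i(w),
\end{equation}
where each $s_I$ is a sum of squares of degree at most $2d-2|I|$.

The thresholds are determined by finite-dimensional problems that do not involve $n$. Let
\begin{align*}
m_+&=\min\{j:\ \text{some polynomial $P$ of degree}\le2j\text{ has }P\ge0\text{ on }K,\ \E P<0\},\\
m_-&=\min\{j:\ \text{some polynomial $P\ne0$ of degree}\le2j\text{ has }P\ge0\text{ on }K,\ \E P\le0\},\\
\varepsilon_j&=\max\{\E P:\ \deg P\le2j,\ P\le\mathbf 1_{K^c}\}.
\end{align*}
The maximum is attained, because $P\le1$ and $\E P\ge0$ imply $\E|P|\le2$. Moreover $\varepsilon_j<\varepsilon_\infty$, since equality would force a nonzero polynomial to vanish on the open set $K$.

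\begin{theorem}\label{t:ref}
(a) If $p/(n^{m_+}\log n)\to\infty$, a randomized polynomial-time algorithm finds w.h.p.\ a refutation of order $m_++1$.

(b) Let $d\le\sqrt n$ and $p\,(d\log n)^{7(m_--1)}=o(n^{m_-})$. For every lift there is w.h.p.\ no refutation of order $d$. There is also w.h.p.\ no SoS refutation of degree $2d$.

(c) For pairs with overlap $\cos\theta$ and $\kappa=0$, where $\theta\in(0,\pi)$ and $\pi/\theta$ is not an integer,
\[
m_-=m_+=\lfloor\pi/\theta\rfloor .
\]

(d) Let $z_i$ be the smallest positive zero of the Hermite polynomial $\mathrm{He}_{2i}$, and let $z_0=\infty$. For single points with margin $z_{i+1}<\kappa<z_i$,
\[
m_-=m_+=2i+1 .
\]
In cases (c) and (d), part (a) also gives an SoS refutation of degree $2m_+$.
\end{theorem}

\begin{theorem}\label{t:val}
Fix an integer $j\ge1$ and $\tau>0$. Let $p/(n^j\log n)\to\infty$, $d\le\sqrt n$ and $p\,(d\log n)^{7j}=o(n^{j+1})$. A randomized polynomial-time algorithm finds w.h.p.\ a certificate of order $j+1$ and level $\varepsilon_j-\tau$. For every lift there is w.h.p.\ no certificate of order $d$ and level $\varepsilon_j+\tau$.
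\end{theorem}

Thus at $p=n^\gamma$, with $\gamma>1$ not an integer, the best certifiable bound on the generalization gap tends to $\varepsilon_\infty-\varepsilon_{\lfloor\gamma\rfloor}>0$. This holds at every order from $\lfloor\gamma\rfloor+1$ to $n^c$, although the true gap is $O(n^{(1-\gamma)/2})$.

\paragraph{Certificates via spectral analysis---}
Write $\Xi_\mu=\sqrt n\,V_\mu\Gamma^{1/2}$, where $V_\mu$ is a uniform orthonormal frame. Draw independent $k\times k$ Wishart matrices $W_\mu$ with $n$ degrees of freedom. Then $G_\mu=V_\mu W_\mu^{1/2}$ has independent standard Gaussian entries, and
\begin{equation}\label{e:gauss}
y_\mu(w):=G_\mu^Tw=(W_\mu/n)^{1/2}h_\mu(w),\qquad
\max_\mu\|W_\mu/n-1\|=o(1)\quad\text{w.h.p.}
\end{equation}
The upper bounds combine two known ideas: spectral certification of empirical moments \cite{bbhksz} and one-sided polynomial approximation \cite{gkk}.

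\begin{lemma}\label{l:spec}
Let $P$ be an even polynomial of degree at most $2j$, let $\tau>0$, and let $p/(n^j\log n)\to\infty$. W.h.p.\ one can compute in polynomial time a sum of squares $s$ of degree at most $2j$ such that, on the sphere,
\[
\frac1p\sum_\mu P(y_\mu(w))+s(w)=\E P+\tau .
\]
The Gram matrix of $s$ in the features $v(w)=(1,w,\ldots,w^{\otimes j})$ has bounded norm.
\end{lemma}

\begin{proof}
Expand $P-\E P$ in Wick monomials $:\!y_{a_1}\cdots y_{a_{2i}}\!:$ with $1\le i\le j$ \cite{janson}. For unit $w$ and $y=G^Tw$, such a monomial equals $\langle w^{\otimes i},Zw^{\otimes i}\rangle$. Here $Z$ is the centred $n^i\times n^i$ matrix with entries $:\!G_{b_1a_1}\cdots G_{b_{2i}a_{2i}}\!:$.

The Wick isometry gives $\E\langle Z,A\rangle^2\le(2i)!\,|A|^2$ for every tensor $A$. Hence $\E ZZ^T$ and $\E Z^TZ$ have norm at most $(2i)!\,n^i$. Expanding the Wick product gives $\|Z\|\le C(n+\tr G^TG)^i$, so $\E\max_\mu\|Z_\mu\|^2\le Cn^{2i}$.

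For independent centred $r\times r$ matrices, $r\ge2$, one has \cite{tropp}
\[
\E\Big\|\sum_\mu Z_\mu\Big\|\le C\sqrt{\mathsf v\log r}+C\log r\,\big(\E\max_\mu\|Z_\mu\|^2\big)^{1/2},
\]
where $\mathsf v$ is the larger of $\|\sum\E Z_\mu Z_\mu^T\|$ and $\|\sum\E Z_\mu^TZ_\mu\|$. It follows that
\[
\frac1p\sum_\mu P(y_\mu)-\E P=\sum_{i=1}^j\langle w^{\otimes i},A_iw^{\otimes i}\rangle
\]
with explicit symmetric matrices $A_i$ whose norms are w.h.p.\ $o(1)$. Take $s=\sum_i\langle w^{\otimes i},(\tau/j-A_i)w^{\otimes i}\rangle$.
\end{proof}

We use the lift $\Phi=vv^T/(j+1)$. For Theorem~\ref{t:ref}(a), set $j=m_+$ and take $P$ as in the definition of $m_+$. We may take $P$ even, because $K=-K$. Put $P^+=P+\tau(1+|y|^2)^j$, with $\tau$ so small that $\E P^++\tau<0$. The polynomial $(1+|y|^2)^j$ has a positive definite Gram matrix on the monomials of degree at most $j$. By \eqref{e:gauss}, w.h.p.\ each $P^+(y_\mu)-P(h_\mu)$ is therefore a sum of squares in $y_\mu$, and $P^+(y_\mu)$ is a valid term. Lemma~\ref{l:spec} for $P^+$, divided by $|\E P^++\tau|$, is a refutation. It is an SoS refutation when $P$ is a square times a constraint, as it will be in cases (c) and (d).

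For the first half of Theorem~\ref{t:val}, take an even maximizer $P$ for $\varepsilon_j$ and put $P^-=P-\tau'(1+|y|^2)^j$. Lemma~\ref{l:spec} for $-P^-$ gives
\[
e(w)-(\E P^--\tau')=s(w)+\frac1p\sum_\mu\big[\mathbf 1_{K^c}(h_\mu)-P^-(y_\mu)\big].
\]
W.h.p.\ every bracket is nonnegative. The level exceeds $\varepsilon_j-\tau$ when $\tau'$ is small.

\paragraph{Positivity from noise---}
The next theorem makes no reference to classification. On a standard Gaussian space $\R^\nu$, let
\[
\T_tf(x)=\E_zf\big(e^{-t}x+\sqrt{1-e^{-2t}}\,z\big)
\]
be the Ornstein-Uhlenbeck semigroup. For a matrix function, $\|M\|_r$ is the $L^r$ norm of its Frobenius norm. We write $M_-\succeq0$ for the negative part of a symmetric matrix.

\begin{theorem}\label{t:pos}
There is a universal constant $C_0$ with the following property. Let $\Lambda\ge\max(1,\log N)$ be an integer, $0<\delta\le1$ and $D\ge C_0\Lambda^5/\delta^2$. The dimension $\nu$ is arbitrary.

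(a) For every measurable $N\times N$ matrix function with $0\preceq\sigma\preceq1$, there is a matrix polynomial $\tilde\sigma$ of degree at most $D$, PSD at every point, such that $\|\T_\delta\sigma-\tilde\sigma\|_2\le e^{-\Lambda}$.

(b) Suppose a symmetric $N\times N$ matrix function $M\in L^2$ satisfies $\E\tr(M\tilde\sigma)\ge0$ for every everywhere-PSD polynomial $\tilde\sigma$ of degree at most $D$. Then
\[
\E\tr(\T_\delta M)_-\le e^{-\Lambda}\|M\|_2 .
\]
\end{theorem}

A pseudo-calibrated moment matrix satisfies the hypothesis of (b) automatically, since its pairing with $\tilde\sigma$ is an expectation in the planted model. Only its $L^2$ norm remains to be estimated.

The use of von Neumann entropy to approximate PSD-valued functions by low-degree squares is due to Lee, Raghavendra and Steurer \cite{lrs}. Their degree is polynomial in the inverse error, whereas we need it polylogarithmic. For nonnegative scalar functions, a decomposition of comparable accuracy was found in \cite{kmr} and applied to linear programs on random instances in \cite{bcr}. The new step below removes a square while leaving a PSD remainder, so that the removal can be repeated.

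\begin{proof}
\emph{Step 1: removing one square.} For $0\preceq Q\preceq1$, define the mass $a(Q)=\E\tr Q$ and the entropy $H(Q)=-\E\tr Q\log Q$. Concavity gives
\begin{equation}\label{e:range}
0\le H(Q)\le a(Q)\log\frac N{a(Q)} .
\end{equation}
For $u>0$ put $Q'=\T_uQ-(\T_u\sqrt Q)^2$. This is a conditional covariance, so $0\preceq Q'\preceq1$. We claim that
\begin{equation}\label{e:peel}
a(Q')\le H(\T_uQ)-H(Q).
\end{equation}

Let $(x,x')$ be the stationary process at times $0$ and $u$. Put $X=Q(x')$ and $Y=\T_uQ(x)=\E[X\mid x]$. A conditional mean minimizes the mean square error, so
\[
a(Q')=\E\tr\big(\sqrt X-\E[\sqrt X\mid x]\big)^2\le\E\tr\big(\sqrt X-\sqrt Y\big)^2 .
\]
For scalars, $(\sqrt\alpha-\sqrt\beta)^2\le\alpha\log(\alpha/\beta)-\alpha+\beta$. Sum this over pairs of eigenvalues of $X$ and $Y$, weighted by the squared overlaps of the eigenvectors. The result is
\[
\tr\big(\sqrt X-\sqrt Y\big)^2\le\tr(X\log X-X\log Y-X+Y).
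\]
The right side is finite, since the range of $X$ lies almost surely in that of $Y$. Averaging first over $x'$ and then over $x$ proves \eqref{e:peel}.

\emph{Step 2: iteration.} Set $u=\delta/(80\Lambda^2)$ and $\sigma_0=\sigma$. Suppose $a(\sigma_i)>e^{-4\Lambda}$. The functions $\T_{lu}\sigma_i$, $0\le l\le10\Lambda$, all have mass $a(\sigma_i)$. By \eqref{e:range} their entropies lie in $[0,5\Lambda a(\sigma_i)]$. Hence for some $l<10\Lambda$ the function $Q=\T_{lu}\sigma_i$ has entropy increment at most $a(\sigma_i)/2$. With $R_i=\sqrt Q$ and $\sigma_{i+1}=Q'$,
\[
\T_{(l+1)u}\sigma_i=(\T_uR_i)^2+\sigma_{i+1},\qquad a(\sigma_{i+1})\le a(\sigma_i)/2 .
\]
The initial mass is at most $e^\Lambda$, so the mass is at most $e^{-4\Lambda}$ after $r\le8\Lambda$ rounds. The total time used is at most $80\Lambda^2u=\delta$. Thus, for some $t_i,t\ge0$,
\begin{equation}\label{e:decomp}
\T_\delta\sigma=\sum_{i<r}\T_{t_i}\big[(\T_uR_i)^2\big]+\T_t\sigma_r,\qquad
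\|\T_t\sigma_r\|_2\le a(\sigma_r)^{1/2}\le e^{-2\Lambda}.
\end{equation}

\emph{Step 3: polynomial approximation in $L^4$.} Let $f$ be a scalar function with $|f|\le1$. We show that $\T_uf$ is within $e^{-D'u^2/4}$, in $L^4$, of a polynomial of degree at most $D'$. This is a form of an estimate of Meyer, and the argument is in the manner of Mendel and Naor \cite{meyer}.

We use two standard facts. The semigroup extends to an analytic semigroup of contractions of $L^4$ in the sector $|\arg t|<\pi/3$ \cite{sector}. Also, $\T_1$ is a contraction from $L^2$ to $L^4$ \cite{janson}.

By duality it suffices to bound $\varphi(t)=\E[g\,\T_tf]$ at $t=u$, where $\|g\|_{4/3}\le1$ and $g$ annihilates the polynomials of degree at most $D'$. On the triangle with vertices $0$ and $2\pm2i$ we have $|\varphi|\le1$. Only the part $f_{>D'}$ of Hermite degree above $D'$ contributes to $\varphi$. On the side $\operatorname{Re}t=2$ this gives
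\[
|\varphi(t)|\le\|\T_{t-1}f_{>D'}\|_2\le e^{-D'} .
\]
On that side $\operatorname{Re}t^2\le4$, and on the other two $\operatorname{Re}t^2=0$. The maximum principle yields $|\varphi(t)e^{D't^2/4}|\le1$ in the triangle, as required.

\emph{Step 4: conclusion.} Apply Step 3 to the entries of $R_i$, with $D'=\lceil28\Lambda/u^2\rceil$. We obtain symmetric matrix polynomials $F_i$ with $\|\T_uR_i-F_i\|_4\le Ne^{-7\Lambda}\le e^{-6\Lambda}$. Since $0\preceq\T_uR_i\preceq1$, it follows that $\|(\T_uR_i)^2-F_i^2\|_2\le3e^{-6\Lambda}$. The polynomial
\[
\tilde\sigma=\sum_{i<r}\T_{t_i}(F_i^2)
\]
is PSD everywhere and has degree at most $2D'\le C_0\Lambda^5/\delta^2$. By \eqref{e:decomp} its error is at most $24\Lambda e^{-6\Lambda}+e^{-2\Lambda}\le e^{-\Lambda}$. This proves (a).

For (b), let $\sigma$ project onto the negative eigenspace of $\T_\delta M$. Then
\[
-\E\tr(\T_\delta M)_-=\E\tr(M\,\T_\delta\sigma)\ge\E\tr(M\tilde\sigma)-e^{-\Lambda}\|M\|_2\ge-e^{-\Lambda}\|M\|_2 .\qedhere
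\]
\end{proof}

\paragraph{A signed synaptic volume---}
In the unsatisfiable phase the set of solutions is empty. We now construct a signed measure on the weights that no small certificate can distinguish from a probability measure on solutions. The first ingredient is a law for the fields.

\begin{lemma}\label{l:dual}
There are bounded, compactly supported functions $\ell_0\ge0$ on $\R^k$, with $\E[\ell_0P]=\E P$ whenever $\deg P<2q$, of each of the following kinds.

(a) $q=m_-$, and the support of $\ell_0$ lies in $K$.

(b) $q=j+1$, and $\E[\ell_0\mathbf 1_{K^c}]\le\varepsilon_j+\tau$, for any given $j$ and $\tau>0$.
\end{lemma}

\begin{proof}
It suffices to match the moments up to degree $2q-2$, since symmetrizing $\ell_0$ then matches all odd moments.

In (a), the moment vectors of bounded nonnegative functions with compact support in $K$ form a convex cone. If the cone missed the Gaussian moment vector, a separating hyperplane would give $P\ne0$ of degree at most $2m_--2$, nonnegative on $K$, with $\E P\le0$. This contradicts the definition of $m_-$.

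In (b), allow any compact support and append a coordinate $b\ge\E[\ell_0\mathbf 1_{K^c}]$. If the claim failed, separation would give $(P,\lambda)\neq0$ with $\deg P\le 2j$, $\lambda\ge0$, $P\le\lambda\mathbf 1_{K^c}$ almost everywhere, and $\E P\ge\lambda(\varepsilon_j+\tau)$. Since $K$ is open, the bound on $P$ holds everywhere. If $\lambda=0$ then $P=0$, which is excluded. If $\lambda>0$ then $P/\lambda$ contradicts the definition of $\varepsilon_j$.
\end{proof}

\begin{proposition}\label{p:pseudo}
Fix $q\ge1$ and $B>0$. Let $\ell_0\ge0$ be bounded and compactly supported, with $\E[\ell_0P]=\E P$ whenever $\deg P<2q$. Let $K_0$ be a compact neighbourhood of its support, and let $\phi$ be a fixed bounded function on $\R^k$. Assume $d\le\sqrt n$ and $p\,(d\log n)^{7(q-1)}=o(n^q)$. For every lift with $N\le n^{Bd}$ there is a data-dependent signed measure $\pE$ on the sphere such that, w.h.p.:

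(i) $\pE1=1+o(1)$;

(ii) $\pE\tr[\sigma(y_S)\Phi]\ge-n^{-Bd}$, simultaneously for all $|S|\le d$ and all measurable symmetric $\sigma$ of norm at most $n^{Bd}$ that are PSD on $K_0^S$;

(iii) $\pE\big[p^{-1}\sum_\mu\phi(y_\mu)\big]=\E[\ell_0\phi]+o(1)$.
\end{proposition}

\begin{proof}
Put $\Lambda=\lceil(3B+q+1)d\log n\rceil$, $\delta=c_1/\Lambda$ and $\ell=\T_\delta\ell_0$. For a small constant $c_1$, a Gaussian tail bound gives
\begin{equation}\label{e:leak}
0\le\ell\le C\ \text{ everywhere},\qquad \ell\le Ce^{-\Lambda}\ \text{ outside }K_0 .
\end{equation}
Let $D=\lceil C_0\Lambda^5/\delta^2\rceil$, which is of order $(d\log n)^7$. With $\langle\cdot\rangle$ the uniform average over $w$, define
\[
\chi_J(w)=\prod_{\mu\in J}\big[\ell(y_\mu(w))-1\big],\qquad
\pE f=\Big\langle f\sum_{|J|\le D}\chi_J\Big\rangle .
\]
This truncates the weighted volume $\langle f\prod_\mu\ell(y_\mu)\rangle$ to interactions among at most $D$ multiplets.

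Fix $S$ with $|S|\le d$, and let $\langle\cdot\rangle_S$ be the average over $w$ conditional on $y_S$. Put
\[
M_i=\sum_{J\cap S=\emptyset,\ |J|=i}\langle\Phi\chi_J\rangle_S,\qquad M=\sum_{i\le D}M_i .
\]
Define $\chi_J^0$, $M_i^0$ and $M^0$ in the same way from $\ell_0$. Let $x=(G_\mu)_{\mu\notin S}$. The conditional law of $w$ does not depend on $x$, so $M_i=\T_\delta M_i^0$, with the semigroup acting on $x$. Norms below are taken over the data and $y_S$.

\emph{Second moment.} For unit vectors $w,w'$, the Hermite expansion and moment matching give
\[
\big|\E[(\ell_0(G^Tw)-1)(\ell_0(G^Tw')-1)]\big|\le C|w\cdot w'|^{2q}.
\]
Let $w,w'$ be conditionally independent given $y_S$. They share their projection $\zeta$ on a subspace of dimension $k|S|$, and their other components point in independent uniform directions. For integers $r\geq1$ we have $\E|\zeta|^{2r}\le((kd+2r)/n)^r$. Since $d\le\sqrt n$, this implies $\E|w\cdot w'|^r\le(Cr/n)^{r/2}$.

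Terms with different $J$ are orthogonal, and $\tr\Phi(w)\Phi(w')\le N$. For $1\le i\le D$ we obtain
\begin{equation}\label{e:second}
\|M_i\|_2^2\le\|M_i^0\|_2^2\le N\binom pi\Big(\frac{Ci}n\Big)^{qi}\le N\omega^i,\qquad
\omega=\frac{C'pD^{q-1}}{n^q}=o(1).
\end{equation}
In particular $\|M\|_2$ and $\|M^0\|_2$ are at most $2\sqrt N$. Taking $\Phi=1$ and $S=\emptyset$ proves (i).

\emph{Positivity.} Fix $(G_\mu)_{\mu\in S}$ and $y_S$. Let $\tilde\sigma(x)$ be an everywhere-PSD polynomial of degree at most $D$. Each of its monomials involves at most $D$ multiplets, so $\tilde\sigma$ is orthogonal to every $\chi_J^0$ with $|J|>D$. Hence
\[
\E_x\tr(M^0\tilde\sigma)=\Big\langle\E_x\Big[\tr(\Phi\tilde\sigma)\prod_{\mu\notin S}\ell_0(y_\mu)\Big]\Big\rangle_S\ge0 .
\]
Apply Theorem~\ref{t:pos}(b) and average over the fixed variables. This gives $\E\tr M_-\le2\sqrt Ne^{-\Lambda}$.

\emph{The constraints in $S$.} Splitting each $J$ into its parts inside and outside $S$,
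\begin{equation}\label{e:split}
\Big\langle\Phi\sum_{|J|\le D}\chi_J\Big\rangle_S=M\prod_{\mu\in S}\ell(y_\mu)-\Delta,\qquad
\Delta=\sum_{J\subseteq S}\chi_J\sum_{D-|J|<i\le D}M_i .
\end{equation}
By \eqref{e:second}, $\|\Delta\|_2\le C^d\sqrt N\,2^{-(D-d)}\le C^d\sqrt Ne^{-\Lambda}$.

Let $\sigma$ have norm at most one and be PSD on $K_0^S$. Separate the cases $y_S\in K_0^S$ and $y_S\notin K_0^S$, and use \eqref{e:leak}. With $|\cdot|_1$ the trace norm,
\[
-\pE\tr[\sigma(y_S)\Phi]\le\big\langle C^d\tr M_-+C^de^{-\Lambda}|M|_1+|\Delta|_1\big\rangle .
\]
The right side does not depend on $\sigma$, and its mean is at most $C^dNe^{-\Lambda}$ for a larger $C$. There are at most $(p+1)^d\le n^{qd}$ sets $S$. By Markov's inequality and the choice of $\Lambda$, w.h.p.\ the right side is at most $n^{-2Bd}$ for all of them. Rescaling $\sigma$ proves (ii).

Finally take $\Phi=1$ and $S=\{\mu\}$ in \eqref{e:split}. Then $\|M-1\|_2+\|\Delta\|_2=o(1)$, so $\pE\phi(y_\mu)$ differs from $\langle(\phi\ell)(y_\mu)\rangle$ by $o(1)$ in $L^1$. The latter variables are independent and bounded, with mean $\E[\phi\ell]\to\E[\phi\ell_0]$. The law of large numbers proves (iii).
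\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:ref}(b)]
Take $\ell_0$ from Lemma~\ref{l:dual}(a), and $K_0\subset K$. By \eqref{e:gauss} there is a constant $\beta>0$ such that, w.h.p., $y_\mu\in K_0$ implies both $h_\mu\in K$ and $g_i\ge\beta$ for every constraint of that multiplet. Valid terms are therefore covered by (ii). Applying $\pE$ to a refutation gives $-1+o(1)\ge-n^{(q-B)d}$, which is false for $B=q+1$.

It remains to exclude \eqref{e:sos} with unbounded coefficients. Use the lift $\Phi=vv^T/N$, where $v$ is now an orthonormal basis of the polynomials of degree at most $d$ on the sphere. Rotation invariance gives $|v|^2=N$. Any sum of squares $s$ of degree at most $2d$ equals $\tr(\sigma\Phi)$ with $0\preceq\sigma\preceq N\langle s\rangle$.

Average \eqref{e:sos} over $w\mapsto-w$, homogenize and rescale. We obtain an identity on $\R^n$,
\[
c|u|^{2d}+\sum_Is_I(u)\prod_{i\in I}g_i(u)=0,\qquad c>0,
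\]
in which $s_I$ is a homogeneous sum of squares of degree $2d-2|I|$. We choose the scale so that the form
\[
s(u)=\sum_I\big(\beta|u|^2/2\big)^{|I|}s_I(u)
\]
has mean one on the sphere. Then $c$, and the values of the $s_I$ on $|u|\le2$, are at most $n^{Cd}$, with $C$ independent of $B$.

Substitute $u=w+tz$, with $w,z$ unit vectors and $|t|\le n^{-2}$. Write
\[
g_i(u)=\beta|u|^2/2+[g_i(w)-\beta]+r_i(w).
\]
On the sphere, $r_i$ is affine in $w$ and equals $\beta/2+O(1/n)$. A positive affine function on the sphere is a sum of squares of degree two, because $2+2\,w\cdot z'=|w+z'|^2$ for unit $z'$.

Expand the products. The identity now says that $s(w+tz)$ plus at most $n^{Cd}$ other terms vanishes. Each term, including $s(w+tz)$, is a sum of squares of degree at most $2d$ times at most $d$ factors $g_i(w)-\beta$. For large $B$ each is covered by (ii). Hence
\[
|\pE\,s(w+tz)|\le n^{(C-B)d}\qquad(|t|\le n^{-2}).
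\]
Average over uniform $z$. The result is a polynomial of degree $2d$ in $t$, with leading coefficient $\pE1=1+o(1)$. By Chebyshev's extremal theorem, its maximum modulus on $|t|\le n^{-2}$ is at least $(n^{-2}/2)^{2d}\ge n^{-5d}$. This is a contradiction for $B>C+5$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{t:val}]
By Lemma~\ref{l:dual}(b), choose $\ell_0$ and a compact $K_1\subset K$ such that $\phi=\mathbf 1_{K_1^c}$ has $\E[\ell_0\phi]\le\varepsilon_j+\tau/2$. Append to the lift a $1\times1$ block equal to one. By \eqref{e:gauss}, w.h.p.\ each $\phi(y_\mu)-\mathbf 1_{K^c}(h_\mu)$ is a positive term. A certificate of level $b$ therefore expresses $p^{-1}\sum_\mu\phi(y_\mu)-b$ as a sum of positive terms. Applying $\pE$, with $B$ large, gives $b\le\varepsilon_j+\tau/2+o(1)$.
\end{proof}

\paragraph{The staircase for pairs---}
We prove Theorem~\ref{t:ref}(c). In suitable polar coordinates $(r,\varphi)$ on the plane of whitened fields,
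\[
(w\cdot\xi_1)(w\cdot\xi_2)=\tfrac12r^2(\cos\theta-\cos2\varphi).
\]
Thus $K^c$ is the double wedge $|\varphi|\le\theta/2$ modulo $\pi$. We use the fact that averaging over a regular $(2j+2)$-gon integrates trigonometric polynomials of degree at most $2j$ exactly.

Suppose $j+1<\pi/\theta$. The spacing $\pi/(j+1)$ of the polygon exceeds $\theta$, so an open set of its rotations has all vertices in $K$. For each such rotation and $\deg P\le2j$, the mean $\E P$ is an average of $P$ along the rays through the vertices. If $P\ge0$ on $K$ and $\E P\le0$, then $P$ vanishes on an open set and is zero. Hence $m_->j$.

Suppose instead $j+1>\pi/\theta$, and put $a=\pi/(2j+2)<\theta/2$. The function
\[
f(\varphi)=\frac{\cos((j+1)\varphi)}{\cos2a-\cos2\varphi}
\]
is a polynomial in $\cos\varphi$ with the degree and parity of $j-1$. It therefore extends to a homogeneous form of degree $j-1$. The product $f^2(\cos2a-\cos2\varphi)$ has degree $2j$ and vanishes on the polygon formed by the zeros of $\cos((j+1)\varphi)$, so its angular mean is zero. Since $\cos\theta<\cos2a$, the form
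\[
P=r^{2j}f(\varphi)^2(\cos\theta-\cos2\varphi)
\]
has negative Gaussian mean. It is a square times the constraint, so $m_+\le j$. Altogether
\[
\lceil\pi/\theta\rceil-1\le m_-\le m_+\le\lfloor\pi/\theta\rfloor ,
\]
which proves (c).

\paragraph{The staircase for margins---}
We prove Theorem~\ref{t:ref}(d). Here $K=\{y\in\R:|y|>\kappa\}$, and the steps occur at $z_1=1$, $z_2\approx0.742$, $z_3\approx0.617$, and so on, decreasing to zero \cite{szego}.

Suppose $\kappa>z_{i+1}$, and put $f=\mathrm{He}_{2i+2}/(y^2-z_{i+1}^2)$. Orthogonality gives $\E[f^2(y^2-z_{i+1}^2)]=\E[f\,\mathrm{He}_{2i+2}]=0$. Thus $f^2(y^2-\kappa^2)$ has negative mean. It has degree $4i+2$ and is a square times the constraint, so $m_+\le2i+1$.

Suppose $\kappa<z_i$, with $i\ge1$. Let $P$ have degree at most $4i$ and be nonnegative on $K$. Its coefficient $c$ of $y^{4i}$ is nonnegative. Gauss quadrature at the zeros $x_l$ of $\mathrm{He}_{2i}$ has positive weights $\lambda_l$ and is exact up to degree $4i-1$. Applied to $P-c\,\mathrm{He}_{2i}^2$, it gives
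\[
\E P=\sum_l\lambda_lP(x_l)+c\,\E\,\mathrm{He}_{2i}^2\ge0 ,
\]
because every $x_l$ lies in $K$. Equality forces $c=0$ and a double zero at each of the $2i$ nodes, so that $P=0$. Hence $m_-\ge2i+1$. For $i=0$ this bound is immediate. This proves (d).

\paragraph{Discussion---}
Structured classification has two distinct thresholds. Admissible dichotomies disappear at a finite load $p/n$, while their disappearance becomes provable by semidefinite programming at a power of $n$ fixed by the geometry. The exponent diverges as the two points of a pair approach each other, or as the margin vanishes. By Theorem~\ref{t:val}, the certifiable generalization gap stays bounded away from zero at sample sizes $n^\gamma$ with non-integer $\gamma>1$, however large. This limits what such certificates can contribute to the programme of data-dependent bounds proposed in \cite{source}. Bounds deduced from an assumption on how the data were sampled are unaffected.

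Our lower bounds concern the certificates \eqref{e:cert} and \eqref{e:sos}, and do not exclude all efficient algorithms. At the edges of the steps, such as orthogonal pairs, we determine the refutation exponent only up to the interval between the neighbouring values. For general multiplets we prove that it lies between $m_-$ and $m_+$. The power $7$ in the trade-off between order and sample size has not been optimized. Theorem~\ref{t:pos} uses nothing about the perceptron, so it can be applied to other Gaussian problems whose planted version tolerates a little noise.

\end{document}
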